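# Joint Congestion Control and Routing in Doubly Logarithmic Time: An Extrapolated Second-Order Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Shroff, Xia and Sherali proposed a second-order controller for joint congestion control and routing with rate error $O(1/\sqrt\mu)$ and queue length $O(\mu)$. Later schemes removed this trade-off, and the fastest need $O(\log(1/\epsilon))$ time slots to reach error $\epsilon$. We reduce this time to $T_0+\log_2\log_2(1/\epsilon)$, where $T_0$ is an explicit polynomial in the network size and the regularity parameters. We assume fixed link capacities, strongly concave utilities with Lipschitz second derivatives, a strictly feasible start, and exact real arithmetic. Neither unique optimal routes nor strict complementarity is needed. We make three contributions: i) a controller that attains this time with at most two Newton systems per slot, while keeping each initially empty queue within its node's outgoing capacity; ii) a lower bound showing that the dependence on $\epsilon$, including its leading constant, is optimal for deterministic controllers that sample each utility and its first two derivatives once per slot; and iii) a one-hop implementation, using a spanning tree, that takes $O(\log\log(1/\epsilon))$ slots with polynomial constants.

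## 1 Introduction

A joint congestion control and routing scheme is judged by how close its rates come to the optimum, how long its queues grow, and how quickly it converges. In classical schemes built on back-pressure [2], a single parameter trades the first criterion against the other two. Liu, Shroff, Xia and Sherali [1] brought interior-point methods to this problem in order to speed up convergence. Their main theorem bounds the limiting error of the average rates by $O(1/\sqrt\mu)$, where $\mu$ is the barrier parameter, and their queue bound is $O(\mu)$. Error $\epsilon$ thus comes with a queue bound of order $1/\epsilon^2$.

First-order methods have since overtaken this guarantee. Yu and Neely [3] obtained a vanishing utility gap with bounded queues, and Wang and Shroff [4] obtained geometric convergence with bounded queues. This raises the question of whether second-order information can deliver its characteristic advantage, quadratic convergence to the exact optimum, in this model.

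There are three obstacles. First, utility depends only on the source rates, so optimal routes and prices need not be unique, and strict complementarity can fail. Second, an instance can be arbitrarily close to degenerate, for example when two cuts have nearly equal capacities. A local convergence theorem then gives no uniform bound on when fast convergence begins. Third, the iterates carry real traffic, so long steps must not overload the queues.

We overcome these obstacles for wireline networks with strongly concave utilities whose second derivatives are Lipschitz. This covers weighted $\alpha$-fair utilities after a modification near zero that preserves the optimum. We assume a strictly feasible start and exact real arithmetic throughout. Our results are as follows.

- We give a controller whose distance to the optimal set in slot $t\ge T_0$ is at most $2^{-2^{t-T_0}}$. Here $T_0=O(m^5+\beta\sqrt m\log(m\kappa))$, where $m$ is the number of constraints and $\beta,\kappa$ are the regularity parameters of Assumption 1. Every iterate is feasible, so queues that start empty are bounded by local link capacities.
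- The bound rests on a structural result for the nonlinear central path. After an initial segment, and outside $O(m^2)$ intervals of logarithmic length $O(m^2)$, every slack is nearly proportional to $1$, $\mu^{-1/2}$ or $\mu^{-1}$.
- We prove that no deterministic controller taking one second-order sample of each utility per slot can improve the term $\log_2\log_2(1/\epsilon)$ by more than an additive constant.
- We give a version with one-hop messages and local memory whose convergence time is still $O(\log\log(1/\epsilon))$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the controller and its analysis, Section 5 distributes it, and Section 6 concludes.

## 2 Related Work

Among first-order schemes, that of Yu and Neely [3] has an $O(1/t)$ time-average utility gap and bounded queues for general concave utilities. The closest result to ours is that of Wang and Shroff [4]. For strongly concave utilities they prove an $O(c^t)$ error with bounded queues, where $c<1$ depends on the instance. Chakraborty et al. [5] recently proved geometric convergence in a richer wireless model under a local error bound. We know of no earlier scheme for this problem with bounded queues and a guarantee faster than geometric. The distributed Newton method of [6] has fixed routes and converges superlinearly to an error neighborhood.

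In the interior-point literature, Monteiro and Wright [8] showed that a large class of methods cannot converge superlinearly without strict complementarity. Higher-order predictors overcome this for linear complementarity problems [9, 10]. The square root of the barrier parameter, and the use of derivatives to sort constraints into three classes, are familiar from that work. Superlinear convergence is also known for degenerate nonlinear complementarity problems [11]. These superlinear rates are asymptotic.

Bounds independent of the right-hand side go back to Tardos [12]. Vavasis and Ye [13] divided the central path of a linear program into polynomially many curved and straight pieces, and our Proposition 2 is a nonlinear counterpart of that idea. Tardos-type algorithms also exist for quadratic programs [14, 15]. Using one inside Newton's method gives a local $O(\log\log(1/\epsilon))$ iteration count, but every iteration then solves a constrained program centrally. Our method needs only linear systems, and its polynomial cost is added to the doubly logarithmic term rather than multiplied by it.

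We borrow several further ideas. The warm-up and short steps are standard [7]. Logarithmic coordinates for central paths appear in [16, 17]. Lemma 9 is in the spirit of Frank and Tardos [18]. Lower bounds of order $\log\log(1/\epsilon)$ for second-order optimization are known [19], and Theorem 4 adapts the resisting-oracle technique to a network while tracking the leading constant.

## 3 Network Model and Problem Formulation

Products, quotients, powers and logarithms of vectors are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_H^2=w^THw$, and $\mathbf 1$ for the all-ones vector. The constants hidden by $O(\cdot)$ in our theorems are absolute.

**Network model.** We use the time-slotted model of [1]. A connected directed graph has $N$ nodes and $L$ links, and link $l$ has fixed capacity $C_l>0$. The links leaving and entering node $n$ form the sets $\mathcal O(n)$ and $\mathcal I(n)$. Session $f\in\{1,\dots,F\}$ has distinct end nodes $\mathrm{Src}(f)$ and $\mathrm{Dst}(f)$.

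**Congestion control and routing.** Session $f$ injects data at rate $s_f$ and is offered rate $x_l^{(f)}$ on link $l$. The vector $y=(s,x)$ has dimension $d=(L+1)F$, and its value in slot $t$ is $y_{[t]}$. It is feasible if
$$
\begin{gathered}
\sum_{l\in\mathcal O(n)}x_l^{(f)}\ge\sum_{l\in\mathcal I(n)}x_l^{(f)}+s_f\mathbb 1\{n=\mathrm{Src}(f)\}\qquad\forall f,\ n\ne\mathrm{Dst}(f),\\
\sum_f x_l^{(f)}\le C_l\quad\forall l,\qquad s_f\le s_f^{\max}\quad\forall f,\qquad y\ge0 .
\end{gathered}\tag{1}
$$
We choose units so that $C_l\le1$ and $s_f^{\max}\le 1$. We write the $m=O(LF)$ inequalities (1) as $\sigma(y)\triangleq h-Gy\ge0$, and define $E$ by $Ey=s$. Note that $d\le m$ and $L+2F\le m$.

Let $R$ be the matrix obtained by stacking $-G$ on $E$. It has full column rank, and each column has at most four nonzero entries, all $\pm1$. By Hadamard's inequality, every minor of $R$ has absolute value at most $M\triangleq2^d$.

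**Queuing stability.** For $n\neq\mathrm{Dst}(f)$, the queues evolve as
$$
q^{(f)}_{n,[t+1]}=\Big(q^{(f)}_{n,[t]}-\sum_{l\in\mathcal O(n)}x^{(f)}_{l,[t]}\Big)^++\sum_{l\in\mathcal I(n)}\hat x^{(f)}_{l,[t]}+s_{f,[t]}\mathbb 1\{n=\mathrm{Src}(f)\},\tag{2}
$$
where $\hat x\le x$ is the amount actually sent. The network is stable if these queues stay bounded.

**Problem formulation.** Problem JCCR is to minimize $\varphi(y)\triangleq-\sum_fU_f(s_f)$ subject to (1), while keeping the network stable. Let $D_f\triangleq-U_f''$.

**Assumption 1.** Each $U_f$ is twice continuously differentiable on $[0,s_f^{\max}]$, and constants $1\le\beta\le\kappa$ are known such that:

1. $D_f\ge1$, $|U_f'|\le\kappa$, and $D_f$ is $\kappa$-Lipschitz;
2. $|\log D_f(s)-\log D_f(s')|\le\beta|\log s-\log s'|$ for $s,s'>0$;
3. the initial point satisfies $\sigma(y_{[0]})\ge\mathbf 1/\kappa$.

The bound $D_f\ge1$ is strong concavity in suitable units. Condition 1 implies Condition 2 with $\beta=\kappa$, but $\beta$ is often much smaller. For weighted $\alpha$-fair utilities, Appendix A gives $\beta=1+\alpha$ and constructs an initial point.

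The optimal source rate vector $s^*$ is unique. The optimal set $\mathcal Y^*=\{y:\sigma(y)\ge0,\ Ey=s^*\}$ can contain many routings.

## 4 An Extrapolated Second-Order Framework

Section 4.1 states the algorithm and the results. Section 4.2 derives the identities behind the design, Section 4.3 gives the proofs, and Section 4.4 compares the guarantees with earlier ones.

### 4.1 The Algorithm and Main Theoretical Results

We use $\tau=\mu^{-1/2}$ as the barrier parameter and set
$$\Phi_\tau(y)=\tau^{-2}\varphi(y)-\sum_{i=1}^m\log\sigma_i(y).$$
Let $D(y)=\mathrm{Diag}\{D_f(s_f)\}$. For a positive vector $v\in\mathbb R^m$, which serves as a forecast of the next slack vector, define
$$
\begin{aligned}
H(y,v,\tau)&=\tau^{-2}E^TD(y)E+G^T\mathrm{Diag}\{v\}^{-2}G,\\
\mathcal A(y,v,\tau)&=y-H(y,v,\tau)^{-1}\Big[\tau^{-2}\nabla\varphi(y)+G^T\frac{2v-\sigma(y)}{v^2}\Big].
\end{aligned}\tag{3}
$$
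The *defect* of this step is $\|\sigma(\mathcal A(y,v,\tau))/v-\mathbf 1\|$. When $v=\sigma(y)$, (3) is the ordinary Newton step for $\Phi_\tau$.

With $H=H(y,\sigma(y),\tau)$, the Newton decrement and the *slope vector* are
$$
\lambda(y,\tau)=\|\nabla\Phi_\tau(y)\|_{H^{-1}},\qquad e(y,\tau)=\frac{2\,GH^{-1}G^T(\mathbf 1/\sigma(y))}{\sigma(y)} .
$$
We fix the constants
$$
\eta=\frac1{100\sqrt m},\qquad\theta=2\eta^2,\qquad\gamma=\frac{\eta}{2\sqrt m},\qquad K=\frac{2\kappa m}{\eta^2}.
$$
A pair $(y,\tau)$ is *centered* if $\sigma(y)>0$, $K\tau\le\frac12$ and $\lambda(y,\tau)\le\theta$.

> **Algorithm 1.** Extrapolated second-order congestion control and routing.
>
> **Initialization.** Compute a centered pair $(y,\tau)$ by the warm-up of Appendix B.
>
> 1. *Forecast.* Round each entry of $e(y,\tau)$ to the nearest element of $\{0,1,2\}$, and call the result $k$. For $\rho>0$, let $y^\rho=\mathcal A(y,\rho^k\sigma(y),\rho\tau)$, and let $\delta(\rho)$ be its defect.
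> 2. *Squaring step.* If $\delta(K\tau)\le\eta$, set $(y,\tau)\leftarrow(y^{K\tau},K\tau^2)$ and go to Step 1.
> 3. *Search.* Otherwise, run the search of Appendix E. If it returns a value $\rho$, set $(y,\tau)\leftarrow(y^\rho,\rho\tau)$.
> 4. *Short steps.* Repeat $(y,\tau)\leftarrow(\mathcal A(y,\sigma(y),\tau'),\tau')$ with $\tau'=\tau/\sqrt{1+\gamma}$, until these steps have at least halved $\tau$. Go to Step 1.

Steps 1 and 2 together take one slot, and every other Newton system takes one slot. A slot therefore involves at most two Newton systems, as in [1], and samples each utility at no more than one point. The network always operates at the current $y$, so rejected trial points never carry traffic.

**Theorem 1** (Rate-optimality). *Under Assumption 1, there is an integer $T_0=O\big(m^5+\beta\sqrt m\log(m\kappa)\big)$ such that the iterates of Algorithm 1, computed in exact arithmetic, are all feasible and satisfy*
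$$\operatorname{dist}(y_{[t]},\mathcal Y^*)\le2^{-2^{\,t-T_0}}\qquad\text{for all }t\ge T_0 .$$
*In particular, for $0<\epsilon\le\frac12$ the error is at most $\epsilon$ whenever $t\ge T_0+\log_2\log_2(1/\epsilon)$. The average of the first $T$ iterates is within $(\sqrt d\,T_0+1)/T$ of $\mathcal Y^*$.*

The reason for this bound is that the forecast in Step 1 is rarely wrong. Let $y_\tau$ be the minimizer of $\Phi_\tau$, and write $s_\tau=Ey_\tau$, $\sigma_\tau=\sigma(y_\tau)$ and $e_\tau=e(y_\tau,\tau)$. We show below that $e_\tau=d\log\sigma_\tau/d\log\tau$. Call an interval $I$ *straight* if some $k\in\{0,1,2\}^m$ satisfies
$$\sup_{\tau\in I}\|e_\tau-k\|\le\theta\qquad\text{and}\qquad\int_I\|e_\tau-k\|\,\frac{d\tau}\tau\le\theta .$$
On such an interval, however long it is, the $i$-th slack is nearly proportional to $\tau^{k_i}$.

**Proposition 2** (Shape of the central path). *Under Assumption 1, there are a number $W=O(m^2)$ and a set $\mathcal T\ni1/K$ of at most $4m^2$ positive numbers such that every connected component of*
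$$\mathcal S=\{\tau\in(0,1/K):\ |\log(\tau/c)|\ge W\ \text{ for all }c\in\mathcal T\}$$
*is straight.*

**Theorem 3** (Queuing stability). *In the setting of Theorem 1, for all $t$, $f$ and $n\ne\mathrm{Dst}(f)$,*
$$q^{(f)}_{n,[t]}\le\max\Big\{q^{(f)}_{n,[0]},\ \sum_{l\in\mathcal O(n)}C_l\Big\}.$$

For the lower bound, a *sampling controller* is a deterministic algorithm that learns about the utilities only by reading $U_f,U_f',U_f''$ at one point per session per slot. Its decision $y_{[t]}$ may be any function of the network and of the samples from earlier slots. Algorithm 1 is such a controller.

**Theorem 4** (Lower bound). *There is an absolute constant $t_0$ with the following property. For every sampling controller, there is a one-link, two-session instance satisfying Assumption 1 with $\beta=1$ and $\kappa=6$ on which $\|s_{[t]}-s^*\|\ge2^{-2^{\,t+t_0}}$ for all $t\ge0$.*

### 4.2 The Rationale behind the Algorithmic Design

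**Step 1) The central path.** The point $y_\tau$ is characterized by
$$\nabla\varphi(y_\tau)+\tau^2G^T(\mathbf 1/\sigma_\tau)=0 .\tag{4}$$
Take $y^*\in\mathcal Y^*$. By (4), $(y_\tau-y^*)^T\nabla\varphi(y_\tau)=\tau^2\sum_i(1-\sigma_i(y^*)/\sigma_{\tau,i})\le m\tau^2$. Optimality gives $(y_\tau-y^*)^T\nabla\varphi(y^*)\ge0$. Writing $g(s)=(-U_f'(s_f))_f$ and using $D_f\geq 1$, we obtain
$$\|s_\tau-s^*\|^2\le(s_\tau-s^*)^T\big(g(s_\tau)-g(s^*)\big)\le m\tau^2 .\tag{5}$$
Thus $\tau$ controls the rate error, and our aim is to square it, up to the factor $K$, in almost every slot.

**Step 2) Slopes as a projection.** By the implicit function theorem, $y_\tau$ is continuously differentiable. Differentiating $\nabla\Phi_\tau(y_\tau)=0$ and using (4) gives $H\,dy_\tau/d\log\tau=-2G^T(\mathbf 1/\sigma_\tau)$. Hence $e_\tau=d\log\sigma_\tau/d\log\tau$.

Define a weight vector and a subspace of $\mathbb R^{m+F}$ by
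$$\omega(y,\tau)=\Big(\sigma(y),\ \big(\tau/\sqrt{D_f(s_f)}\big)_f\Big),\qquad V(y,\tau)=\{Rw/\omega:\ w\in\mathbb R^d\}.$$
Let $\Pi_V$ denote orthogonal projection onto $V$. Since $H=R^T\mathrm{Diag}\{\omega\}^{-2}R$,
$$e(y,\tau)\text{ consists of the first }m\text{ entries of }\Pi_{V(y,\tau)}(2\cdot\mathbf 1,0).\tag{6}$$

**Step 3) Linearizing at the forecast.** Let $\varphi_y$ be the second-order Taylor polynomial of $\varphi$ at $y$. Assumption 1 gives
$$\|\nabla\varphi(y')-\nabla\varphi_y(y')\|\le\tfrac\kappa2\|s'-s\|^2 .\tag{7}$$
The point $y'=\mathcal A(y,v,\tau')$ minimizes the quadratic function
$$\Psi(\cdot)=\tau'^{-2}\varphi_y(\cdot)+\tfrac12\|\sigma(\cdot)/v-2\cdot\mathbf 1\|^2,$$
whose Hessian is $H(y,v,\tau')$. In other words, the utility is expanded at the current rates and the barrier is expanded at the forecast. The forecast need not be the slack vector of any point.

Let $a=\sigma(y')/v-\mathbf 1$ and suppose $\sigma(y')>0$. Then $(\mathbf 1-a)/v=(\mathbf 1-a^2)/\sigma(y')$, so $\nabla\Psi(y')=0$ yields
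$$\nabla\varphi_y(y')=-\tau'^2G^T\frac{\mathbf 1-a^2}{\sigma(y')},\qquad\nabla\Phi_{\tau'}(y')=\frac{\nabla\varphi(y')-\nabla\varphi_y(y')}{\tau'^2}+G^T\frac{a^2}{\sigma(y')} .\tag{8}$$
To bound such expressions we use the following consequence of Cauchy–Schwarz, valid for $H=H(y,v,\tau)$:
$$\|\tau^{-2}E^Tr+G^T(b/v)\|_{H^{-1}}\le\|D(y)^{-1/2}r\|/\tau+\|b\|\le\|r\|/\tau+\|b\| .\tag{9}$$
Finally, suppose $\tau'^{-2}=(1+\gamma')\tau^{-2}$ with $\gamma'>0$. Then $\nabla\Phi_{\tau'}=(1+\gamma')\nabla\Phi_\tau-\gamma'G^T(\mathbf 1/\sigma)$ and the Hessian does not decrease, so
$$\lambda(y,\tau')\le(1+\gamma')\lambda(y,\tau)+\gamma'\sqrt m .\tag{10}$$

### 4.3 Proofs of the Main Theorems

We need four lemmas about individual steps. They are proved in Appendices B–E.

**Lemma 5** (Warm-up). *The warm-up produces a centered pair in $O(\beta\sqrt m\log(m\kappa))$ Newton steps, and all its iterates are strictly feasible.*

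**Lemma 6** (Accepted steps are safe). *Let $(y,\tau)$ be centered.*

*(a) We have $\|\sigma_\tau/\sigma(y)-\mathbf 1\|\le2\theta$, $\|s-s_\tau\|\le2\theta\tau$, and $\|s-s^*\|\le2\sqrt m\,\tau$.*

*(b) Let $\rho\in[K\tau,1]$ and $v>0$. If $y'=\mathcal A(y,v,\rho\tau)$ has defect at most $\eta$, then $(y',\rho\tau)$ is centered.*

**Lemma 7** (Forecasts succeed on straight intervals). *Let $(y,\tau)$ be centered and $\rho\in[K\tau,1]$. If $\tau$ and $\rho\tau$ lie in one straight interval, then $\delta(\rho)\le\eta$.*

**Lemma 8** (Search). *Let $(y,\tau)$ be centered with $\delta(K\tau)>\eta$. The search uses $O(m)$ Newton systems, and any $\rho$ it returns satisfies $\rho\in[K\tau,1]$ and $\delta(\rho)\le\eta$. If $\tau$ lies in a straight interval $[\tau_-,\tau_+]$, then the parameter after Step 3 is at most $J^2\tau_-$, where $J=8d+4$.*

**Proof of Theorem 1.** We first check that all pairs after the warm-up are centered. For Steps 2 and 3 this is Lemma 6(b). A short step is an ordinary Newton step, so its defect is at most $\lambda(y,\tau')$. By (10), this is at most $2\theta+\eta/2\le\eta$. Also $\tau'/\tau\ge\frac12\ge K\tau$, so Lemma 6(b) applies again. In particular, every iterate is feasible.

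Call a pass through the algorithm *failed* if it reaches Step 3. A failed pass takes $O(m)$ slots, because $\gamma=1/(200m)$, and it at least halves $\tau$. We count the failed passes according to their starting value of $\tau$, using Proposition 2.

- The set $(0,1/K)\setminus\mathcal S$ is covered by at most $4m^2$ intervals of logarithmic length $2W$. At most $1+2W/\log2$ failed passes start in each.
- The lowest component of $\mathcal S$ has the form $(0,\tau_+]$. By Lemma 7, no pass starting there fails.
- There are at most $4m^2$ other components, each of the form $[\tau_-,\tau_+]$. By Lemma 8, at most $1+2\log_2J$ failed passes start in each.

Hence there are $O(m^4)$ failed passes in the entire infinite run. Together with the warm-up, they occupy at most $T'=O(m^5+\beta\sqrt m\log(m\kappa))$ slots. Every other slot squares $K\tau$, and $\tau$ never increases. Therefore, in slot $t\ge T'$,
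$$K\tau\le2^{-2^{\,t-T'}}.\tag{11}$$

To pass from source rates to routes, we use the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [20], with zero objective. It states the following. Let $A$ be an integer matrix with $d$ columns and all minors at most $M$ in absolute value. If $Ay\le b$ and the system $Ay'\le b'$ is solvable, then the latter has a solution with $\|y-y'\|_\infty\le dM\|b-b'\|_\infty$.

Apply this to the rows $G,E,-E$ with right-hand sides $(h,s,-s)$ and $(h,s^*,-s^*)$. By Lemma 6(a),
$$\operatorname{dist}(y,\mathcal Y^*)\le\sqrt d\cdot dM\cdot2\sqrt m\,\tau\le4^dK\tau .\tag{12}$$
Put $T_0=T'+\lceil\log_24d\rceil$. For $t\ge T_0$ we have $2^{t-T'}-2d\ge2^{t-T_0}$, so (11) and (12) give the stated error bound. The bound on averages follows because the distance to $\mathcal Y^*$ is convex, is at most $\sqrt d$ on feasible points, and $\sum_{j\ge0}2^{-2^j}<1$. ∎

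The proof of Proposition 2 uses the fact that bounded integer combinations of fixed real numbers occupy few orders of magnitude. Let $Q=(mM)^{m+1}$, so that $\log Q=O(m^2)$.

**Lemma 9** (Few scales). *Let $c$ be a real vector with at most $m$ nonzero entries. There are at most $m$ positive numbers, called the scales of $c$, with the following property. If $a$ is an integer vector with $\|a\|_\infty\le M$ and $a^Tc\ne0$, and $1\le n\le M$, then $|a^Tc|/n$ is within a factor $Q$ of a scale.*

*Proof.* Delete the zero entries of $c$, leaving dimension $r\le m$. List the integer vectors with $\|a\|_\infty\le M$ in nondecreasing order of $|a^Tc|$. Let $a_1,\dots,a_r$ be those that are not in the span of their predecessors. The scales are the nonzero values $|a_j^Tc|$.

Given $a$, let $a_j$ be the last selected vector that does not come after $a$. Then $a$ is a combination of $a_1,\dots,a_j$, with coefficients at most $r!M^r$ in absolute value by Cramer's rule. Hence $|a_j^Tc|\le|a^Tc|\le r\,r!M^r|a_j^Tc|$. Dividing by $n$ gives the claim. ∎

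**Proof of Proposition 2.** Let $c=(h,-s^*)$ and $c'=(0,g(s^*))$ in $\mathbb R^{m+F}$. They have at most $L+2F\le m$ and $F$ nonzero entries, respectively. Call their scales *primal* and *dual*. Let $\mathcal T$ consist of $1/K$ and all the numbers
$$\sqrt{\pi\pi'},\qquad\pi\sqrt{D_f(s_f^*)},\qquad\pi'\big/\sqrt{D_f(s_f^*)},$$
where $\pi$ is a primal scale, $\pi'$ is a dual scale, and $f$ is a session. Then $|\mathcal T|\le4m^2$. Set
$$W=\log(3Q^2)+2m\log(96m^3M/\theta)=O(m^2).$$
Fix $\tau\in\mathcal S$. Let $\ell=\min_{\tilde\tau\in\mathcal T}|\log(\tau/\tilde\tau)|\ge W$, and define $\Gamma>1$ by $3Q^2\Gamma^{2m}=\exp\ell$. Write $\omega=\omega(y_\tau,\tau)$, $V=V(y_\tau,\tau)$, and $D_f=D_f(s_{\tau,f})$. We will estimate the projection (6) by splitting $(2\cdot\mathbf 1,0)$ approximately into a vector of $V$ and a vector of $V^\perp$.

*Step 1) Primal and dual vectors.* Define
$$u=(\sigma_\tau,\ s_\tau-s^*),\qquad z=\big(\tau^2/\sigma_\tau,\ g(s^*)-g(s_\tau)\big).$$
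Then $u=Ry_\tau+c$, and (4) gives $R^Tz=R^Tc'$. Rescale these vectors as
$$\hat u=u/\omega=(\mathbf 1,\xi),\qquad\hat z=z\omega/\tau^2=(\mathbf 1,-\zeta).$$
By the mean value theorem and (5), $\zeta_f=(1+\varepsilon_f)\xi_f$ with $|\varepsilon_f|\le\kappa\sqrt m\,\tau\le\frac12$. Also $\xi^T\zeta\le m$ by (5). Hence $\|\xi\|^2,\|\zeta\|^2\le2m$, and
$$\|\hat u\|_1,\ \|\hat z\|_1\le3m,\qquad\|\xi-\zeta\|\le2\kappa m\tau\le K\tau\le\exp(-\ell)\le1/\Gamma .\tag{13}$$

*Step 2) An ordered basis.* Scan the rows of $R$ in nondecreasing order of $\omega$, and keep each row that is independent of the earlier ones. This gives a basis $B$. For $j\notin B$, write $R_j=\sum_{b\in B}A_{jb}R_b$. By construction, $A_{jb}=0$ unless $\omega_b\le\omega_j$. By Cramer's rule, the numbers $A_{jb}$ are integers of absolute value at most $M$, divided by the common denominator $|\det R_B|\in[1,M]$.

Put $\hat A_{jb}=A_{jb}\omega_b/\omega_j$, so that $|\hat A_{jb}|\le M$. Then
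$$V=\Big\{w:\ w_j=\sum_{b\in B}\hat A_{jb}w_b\ \ \forall j\notin B\Big\},\qquad V^\perp=\Big\{w:\ w_b=-\sum_{j\notin B}\hat A_{jb}w_j\ \ \forall b\in B\Big\}.$$
Define the residuals $p_j=u_j-\sum_bA_{jb}u_b$ and $p'_b=z_b+\sum_jA_{jb}z_j$. Since $u-c$ is in the range of $R$ and $z-c'$ is in the kernel of $R^T$, the residuals do not change if $u,z$ are replaced by $c,c'$. By Lemma 9, each nonzero $|p_j|$ is within a factor $Q$ of a primal scale, and each nonzero $|p'_b|$ is within a factor $Q$ of a dual scale. Moreover,
$$\frac{p_j}{\omega_j}=\hat u_j-\sum_b\hat A_{jb}\hat u_b,\qquad\frac{p'_b\omega_b}{\tau^2}=\hat z_b+\sum_j\hat A_{jb}\hat z_j .\tag{14}$$
By (13), both quantities have absolute value at most $3mM\le Q$.

*Step 3) Layers.* Cut the sorted list of the $m+F\le2m$ weights wherever two consecutive weights have ratio greater than $\Gamma$. Call the resulting groups of rows *layers*. Weights within a layer differ by a factor of at most $\Gamma^{2m-1}$.

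A layer is *primal-pinned* if it contains some $j\notin B$ with $|p_j|/\omega_j>1/\Gamma$. It is *dual-pinned* if it contains some $b\in B$ with $|p'_b|\omega_b/\tau^2>1/\Gamma$. It is a *source layer* if it contains one of the last $F$ rows.

Let $Z=\Gamma^{2m}Q^2$. By Step 2, every $\omega_i$ in a primal-pinned layer is within a factor $Z$ of a primal scale $\pi$. Likewise, every $\tau^2/\omega_i$ in a dual-pinned layer is within a factor $Z$ of a dual scale $\pi'$. Also, $D_f$ is within a factor 2 of $D_f(s_f^*)$, because both are at least 1 and they differ by at most $\frac12$. Consequently:

- if a layer is pinned in both ways, then $\tau$ is within a factor $Z$ of $\sqrt{\pi\pi'}$;
- if a source layer is primal-pinned, then $\tau$ is within a factor $2Z$ of some $\pi\sqrt{D_f(s_f^*)}$;
- if a source layer is dual-pinned, then $\tau$ is within a factor $2Z$ of some $\pi'/\sqrt{D_f(s_f^*)}$.

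None of these can happen, since $2Z<\exp\ell$. Define $\bar k\in\{0,1,2\}^{m+F}$ to be 1 on source layers, 0 on primal-pinned layers, and 2 elsewhere. Then a layer with $\bar k\ne0$ is not primal-pinned, and a layer with $\bar k\ne2$ is not dual-pinned.

*Step 4) The approximate splitting.* If $\bar k_j\ne\bar k_b$, then $j$ and $b$ lie in different layers, so $|\hat A_{jb}|\le M/\Gamma$. By (13) and (14), for each $j\notin B$,
$$\Big|\bar k_j\hat u_j-\sum_b\hat A_{jb}\bar k_b\hat u_b\Big|=\Big|\bar k_j\frac{p_j}{\omega_j}+\sum_b\hat A_{jb}(\bar k_j-\bar k_b)\hat u_b\Big|\le\frac{8mM}\Gamma .$$
Similarly, for each $b\in B$,
$$\Big|(2-\bar k_b)\hat z_b+\sum_j\hat A_{jb}(2-\bar k_j)\hat z_j\Big|=\Big|(2-\bar k_b)\frac{p'_b\omega_b}{\tau^2}+\sum_j\hat A_{jb}(\bar k_b-\bar k_j)\hat z_j\Big|\le\frac{8mM}\Gamma .$$
Thus $\bar k\hat u$ is within $8mM\sqrt{2m}/\Gamma$ of $V$, and $(2-\bar k)\hat z$ is within the same distance of $V^\perp$. Since $\bar k=1$ on the last $F$ rows, these two vectors sum to $(2\cdot\mathbf 1,\ \xi-\zeta)$. Let $k$ be the first $m$ entries of $\bar k$. From (6) and (13),
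$$\|e_\tau-k\|\le\frac{16mM\sqrt{2m}+1}\Gamma\le\frac{24m^2M}\Gamma=\frac\theta{4m}\exp\Big(-\frac{\ell-W}{2m}\Big).\tag{15}$$

*Step 5) Integration.* Since $e_\tau$ is continuous and (15) is below $\frac12$, the integer vector $k$ is constant on each component of $\mathcal S$. On a component, $\ell-W$ is the logarithmic distance to the nearest positive endpoint. The integral of (15) against $d\tau/\tau$ is therefore at most $2\cdot2m\cdot\theta/(4m)=\theta$. ∎

**Proof of Theorem 3.** Let $o=\sum_{l\in\mathcal O(n)}x^{(f)}_{l,[t]}$. Since $y_{[t]}$ satisfies (1) and $\hat x\le x$, the arrivals in (2) total at most $o$. Hence
$$q^{(f)}_{n,[t+1]}\le\big(q^{(f)}_{n,[t]}-o\big)^++o=\max\{q^{(f)}_{n,[t]},o\}.$$
As $o\le\sum_{l\in\mathcal O(n)}C_l$, induction on $t$ finishes the proof. ∎

Theorem 4 is proved in Appendix F.

### 4.4 Key Insights for the Theoretical Results

**Table 1.** Dependence on the accuracy $\epsilon$ for a fixed instance with initially empty queues.

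| Scheme | Utilities | Slots | Queue bound | Work per slot |
|---|---|---|---|---|
| Liu et al. [1] | strictly concave, $C^2$ | limiting error, with $\mu$ of order $\epsilon^{-2}$ | $O(\epsilon^{-2})$ | two Newton systems and a projection |
| Yu–Neely [3] | concave | $O(1/\epsilon)$, average utility | $O(1)$ | one-hop exchange |
| Wang–Shroff [4] | strongly concave | $O(\log(1/\epsilon))$ | $O(1)$ | one-hop exchange |
| Theorem 1 | Assumption 1 | $T_0+\log_2\log_2(1/\epsilon)$ | outgoing capacity | two Newton systems |
| Theorem 10 | Assumption 1 | $O(\log\log(1/\epsilon))$ | outgoing capacity | one-hop exchange |

No degeneracy measure appears in $T_0$. A tiny gap between two cut capacities, or a tiny optimal price, can make the central path turn at a very small $\tau$. It cannot increase the bounds on the number or logarithmic length of the turns.

Assumption 1 is stronger than the hypotheses stated in [1, 3, 4], and some strengthening is unavoidable. Strict concavity alone does not even place the barrier minimizer targeted in [1] within $O(1/\sqrt\mu)$ of the optimum. To see this, let two sessions share a unit link, with $U_f'(s)=1-(s-f/3)^3$ on $[0,1]$. Then $s^*=(\frac13,\frac23)$. At the minimizer of the barrier function in [1, Eq. (9)], the quantity $\mu U_f'(s_f)+1/s_f+1/x^{(f)}$ is the same for both sessions. Hence $\mu(U_1'(s_1)-U_2'(s_2))\to-3$, which forces an error of order at least $\mu^{-1/3}$.

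Strong concavity alone is also insufficient for our rate. Appendix F shows that, if only $1\le D_f\le3$ is known, no sampling controller has a uniform error bound better than geometric.

## 5 Second-Order Distributed Algorithm Design

We now charge a slot for every exchange between neighbors. In one slot, a node may send $O(F)$ real numbers across each incident link, in either direction. It may use $O(F)$ memory and $O(F)$ arithmetic operations, including square roots, per incident link. Nodes are synchronized and know $m,d,\beta,\kappa$. They also have a rooted spanning tree of known depth $\Lambda$, which can be chosen no larger than the diameter of the underlying undirected graph.

### 5.1 Distributed Computation of the Newton Steps

Each source stores its rate, and each transmitter stores the variables of its outgoing links. Every row of $G$ involves only one node or one link. A product $H(y,v,\tau)w$ therefore takes two exchanges. Transmitters first send their entries of $w$ to the receivers, and the receivers return their weighted flow-balance values. Right-hand sides and forecasts are computed locally in the same way. An inner product or a defect takes $O(\Lambda)$ slots, by summing up the tree and broadcasting the result.

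In exact arithmetic, the conjugate gradient method solves a positive definite $d\times d$ system in at most $d$ iterations [21]. It stores a constant number of vectors, and each iteration needs one matrix product and a constant number of inner products. Each Newton system thus takes $O(d\Lambda)$ slots. The network keeps its old rates during this computation, and all nodes adopt an accepted point in the same slot.

### 5.2 Distributed Search

The search of Appendix E needs more memory than one node has, so we replace it by bisection. Start with $\rho_1=K\tau$ and $\rho_2=1$. Then $\delta(\rho_1)>\eta$, while $\delta(\rho_2)\le\lambda(y,\tau)\le\eta$. Evaluate $\delta$ at $\sqrt{\rho_1\rho_2}$, and replace the endpoint that preserves $\delta(\rho_1)>\eta\ge\delta(\rho_2)$. Return $\rho_2$ once $\rho_2\le2\rho_1$.

**Theorem 10.** *Under Assumption 1 and in exact arithmetic, this implementation is feasible in every slot and satisfies the queue bound of Theorem 3. For $0<\epsilon\le\frac14$, its distance to $\mathcal Y^*$ is at most $\epsilon$ in every slot after the first*
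$$O\Big(d\Lambda\big[m^5+\beta\sqrt m\log(m\kappa)+m^4\log\log(1/\epsilon)\big]\Big).$$

*Proof.* Accepted points have defect at most $\eta$, so feasibility and the queue bound follow as before. Suppose a failed pass starts in a straight interval $[\tau_-,\tau_+]$. Lemma 7 gives $\rho_1\tau<\tau_-$ throughout the bisection, so the search ends with parameter at most $2\tau_-$. The count of $O(m^4)$ failed passes therefore remains valid.

By (12), it suffices to count Newton systems until $4^dK\tau\le\epsilon$. Before that time, each bisection uses $O(1+\log_2\log_2(1/(K\tau)))=O(\log m+\log\log(1/\epsilon))$ systems. The total number of squaring steps satisfies the same bound. Each failed pass also takes $O(m)$ short steps. Adding the warm-up and multiplying by $O(d\Lambda)$ proves the theorem. ∎

## 6 Conclusion

For wireline networks satisfying Assumption 1, joint congestion control and routing can converge doubly exponentially after a delay that does not depend on the degeneracy of the instance. The queues remain bounded by local capacities, and the dependence on the accuracy is optimal among sampling controllers. These are worst-case results in exact real arithmetic. The polynomial factors are large, and we make no claim that the method outperforms first-order schemes at moderate accuracy. Reducing those factors, analyzing finite precision, and treating time-varying channels remain open.

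## A Fair Utilities and the Initial Point

Suppose every node has a directed path to every destination, and let $c=\min_{l,f}\{C_l,s_f^{\max}\}/F$.

*Initial point.* Let $c_1=c/(4(N+L))$. For each session $f$, set $s_f=c_1$ and route this amount on a simple path. Add flow $c_1$ on a simple path to $\mathrm{Dst}(f)$ from every other node. For every link $l$, also add flow $c_1$ on $l$ followed by a simple path to $\mathrm{Dst}(f)$. Each link carries at most $2F(N+L)c_1\le C_l/2$, and every slack in (1) is at least $c_1$.

*Fair utilities.* Let $U_f'(s)=w_fs^{-\alpha}$ with $\alpha,w_f>0$, and put $\bar w=\sum_fw_f$. The rate vector $c\mathbf 1$ is achievable and $U_f'(0^+)=\infty$. Hence $s^*>0$ and
$$\sum_fU_f'(s_f^*)(c-s_f^*)\le0 .$$
The negative terms total at least $-\bar wc^{-\alpha}$. So if $s_f^*\le c/2$, then $w_f(s_f^*)^{-\alpha}c/2\le\bar wc^{-\alpha}$. In either case,
$$s_f^*\ge\underline s_f\triangleq c\min\big\{\tfrac12,\ (cw_f/(2\bar w))^{1/\alpha}\big\}.$$
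On $[0,\underline s_f]$, replace $U_f$ by its second-order Taylor polynomial at $\underline s_f$. This preserves strong concavity and the gradient at $s^*$, and hence preserves $\mathcal Y^*$. After dividing all utilities by $\alpha\min_fw_f$, Assumption 1 holds with $\beta=1+\alpha$. For fixed $\alpha$, we can take $\log\kappa=O(\log(L\bar w/(c\min_fw_f))+1)$.

## B Proof of Lemma 5

We first analyze a Newton step $w$ for $\Phi_\tau$ plus any linear function, assuming its decrement satisfies $\lambda\le1/(10\beta)$. Let $a=\sigma(y+w)/\sigma(y)-\mathbf 1$. Then
$$\lambda^2=\tau^{-2}\|D(y)^{1/2}Ew\|^2+\|a\|^2,$$
so $y+w$ is strictly feasible. Since $s_f$ is itself a slack, it changes by a factor in $[1-\lambda,1+\lambda]$. By Assumption 1 and Bernoulli's inequality, $D_f$ changes along the step by a factor in $[1-\beta\lambda,(1-\beta\lambda)^{-1}]$.

The second identity in (8) also holds for the gradient of $\Phi_\tau$ plus a linear term. With (9), it bounds the new decrement by
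$$\beta\lambda^2(1-\beta\lambda)^{-3/2}+\lambda^2\le2.2\,\beta\lambda^2 .\tag{16}$$

Put $\theta_0=1/(40\beta)$ and $\gamma_0=\theta_0/\sqrt m$. By (16), one Newton step takes any decrement at most $3\theta_0$ to one at most $\theta_0$.

Let $\tau_0=\sqrt\kappa$ and $g_0=\nabla\Phi_{\tau_0}(y_{[0]})$, so that $\|g_0\|\le5\kappa\sqrt m$. At every strictly feasible point, the Hessian dominates $\mathrm{Diag}\{y\}^{-2}\succeq I$. Hence $\lambda(y,\tau_0)\le\sqrt F+\sqrt m\le2\sqrt m$. The warm-up has three stages.

1. Consider $\Phi_{\tau_0}(y)-\nu g_0^Ty$, which $y_{[0]}$ minimizes when $\nu=1$. Repeatedly replace $\nu$ by $(1-\gamma_0)\nu$ and take a Newton step. After the replacement, the gradient is $(1-\gamma_0)(\nabla\Phi_{\tau_0}-\nu g_0)+\gamma_0\nabla\Phi_{\tau_0}$, so the decrement is at most $3\theta_0$. Once $5\kappa\sqrt m\,\nu\le\theta_0$, set $\nu=0$ and take one more step.
2. Repeatedly multiply $\tau^{-2}$ by $1+\gamma_0$ and take a Newton step, until $K\tau\le\frac12$. By (10), the decrement before each step is at most $3\theta_0$.
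3. Take $\lceil\log_{10}(1/\theta)\rceil$ Newton steps with $\tau$ fixed. By (16), each divides the decrement by at least 10.

The final pair is centered. Since $\beta\le\kappa$, the number of steps is $O(\beta\sqrt m\log(m\kappa))$. ∎

## C Proof of Lemma 6

Let $H=H(y,\sigma(y),\tau)$.

(a) Put $r=\sigma_\tau/\sigma(y)$ and $X=\|y-y_\tau\|_H$. Then
$$X^2=\tau^{-2}\|D(y)^{1/2}(s-s_\tau)\|^2+\|r-\mathbf 1\|^2 .$$
Thus $r_i\le1+X$ and $\|s-s_\tau\|\le\tau X$. Since $D_f\ge1$ and $\kappa\tau\le1$, the function $D_f$ is at least $D_f(s_f)/(1+X)$ between $s_f$ and $s_{\tau,f}$. Therefore
$$
\begin{aligned}
\theta X&\ge(y-y_\tau)^T\big(\nabla\Phi_\tau(y)-\nabla\Phi_\tau(y_\tau)\big)\\
&=\frac{(s-s_\tau)^T(g(s)-g(s_\tau))}{\tau^2}+\sum_i\frac{(r_i-1)^2}{r_i}\ \ge\ \frac{X^2}{1+X}.
\end{aligned}
$$
Hence $X\le\theta/(1-\theta)\le2\theta$. This proves the first two claims, and (5) gives the third.

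(b) Let $\tau'=\rho\tau$ and $a=\sigma(y')/v-\mathbf 1$. Since $\|a\|\le\eta<1$, the point $y'$ is strictly feasible. Now put $r=\sigma(y')/\sigma(y)>0$ and $X=\|D(y)^{1/2}(s'-s)\|/\tau$. By (8),
$$(y'-y)^T\nabla\varphi_y(y')=\tau'^2\sum_i(1-a_i^2)(1-1/r_i)\le m\tau^2 .$$
Since $(y,\tau)$ is centered,
$$-(y'-y)^T\nabla\varphi(y)\le\tau^2\Big(\theta\|y'-y\|_H+m-\sum_ir_i\Big).$$
The two left-hand sides add up to $\tau^2X^2$, and $\|y'-y\|_H\le X+\sqrt m+\sum_ir_i$. Hence $X^2\le2m+\theta X+\theta\sqrt m$, which gives $X\le2\sqrt m$ and $\|s'-s\|^2\le4m\tau^2$. By (7)–(9),
$$\lambda(y',\tau')\le\frac{2\kappa m\tau^2}{\rho\tau}+\eta^2\le\frac{2\kappa m}K+\eta^2=\theta .$$
Finally, $K\tau'\le K\tau\le\frac12$. ∎

## D Proof of Lemma 7

Let $k$ be the exponent vector of the straight interval. We first show that Step 1 finds it. By Lemma 6(a) and $\kappa\tau\le1$, every entry of $\omega(y_\tau,\tau)/\omega(y,\tau)$ is within $2\theta$ of 1. Multiplication by this vector maps $V(y_\tau,\tau)$ onto $V(y,\tau)$.

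For two subspaces of equal dimension, the norm of the difference of their projections equals the largest distance from a unit vector of one to the other. Here that distance is at most $2\theta$. By (6),
$$\|e(y,\tau)-k\|\le4\theta\sqrt m+\theta<\tfrac12,$$
so rounding gives $k$.

Let $\tau'=\rho\tau$, $v=\rho^k\sigma(y)$, and $b=\sigma_{\tau'}/v-\mathbf 1$. Then
$$\log(\mathbf 1+b)=\log\frac{\sigma_\tau}{\sigma(y)}-\int_{\tau'}^\tau(e_{\tilde\tau}-k)\frac{d\tilde\tau}{\tilde\tau}.$$
The right-hand side has norm at most $2.1\theta+\theta$, so $\|b\|\le4\theta$. By (4),
$$\nabla\Psi(y_{\tau'})=\frac{\nabla\varphi_y(y_{\tau'})-\nabla\varphi(y_{\tau'})}{\tau'^2}-G^T\frac{b^2}{(\mathbf 1+b)v}.$$
By (5) and Lemma 6(a), $\|s_{\tau'}-s\|\le3\sqrt m\,\tau$. The function $\Psi$ is quadratic with Hessian $H=H(y,v,\tau')$ and minimizer $y^\rho$. So (7) and (9) give
$$\|y^\rho-y_{\tau'}\|_H=\|\nabla\Psi(y_{\tau'})\|_{H^{-1}}\le\frac{9\kappa m\tau}{2\rho}+2\|b\|^2\le\frac94\eta^2+32\theta^2\le2\theta .$$
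In particular, $\|(\sigma(y^\rho)-\sigma_{\tau'})/v\|\le2\theta$. Therefore $\delta(\rho)\le2\theta+\|b\|\le6\theta\le\eta$. ∎

## E The Search and Proof of Lemma 8

After multiplication by $\rho^4$, the matrix and the right-hand side that define $y^\rho$ in (3) are polynomials in $\rho$ of degree at most 4. The determinant is positive for $\rho>0$. By Cramer's rule, $\delta(\rho)^2-\eta^2$ is a ratio of polynomials of degree at most $J=8d+4$, with no positive pole. It is not identically zero, since $\delta(K\tau)>\eta$.

The search evaluates this function at $2J+1$ distinct positive points $\rho_i$. It then finds polynomials $P_1,P_2$ of degree at most $J$, not both zero, that solve the homogeneous linear equations
$$P_1(\rho_i)=\big(\delta(\rho_i)^2-\eta^2\big)P_2(\rho_i).$$
Cross-multiplying with the true numerator and denominator gives a polynomial of degree at most $2J$ with $2J+1$ zeros. Hence $P_1/P_2=\delta^2-\eta^2$ as rational functions.

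Reduce this fraction to lowest terms and write $P_1=\sum_jc_j\rho^j$. The *candidates* are the numbers
$$J\,|c_i/c_j|^{1/(j-i)},\qquad i<j,\quad c_ic_j\ne0 .$$
The search returns the smallest candidate in $[K\tau,1]$ at which $P_1/P_2\le0$, if one exists. It uses $O(m)$ Newton systems, polynomially many further arithmetic operations and radicals, and no new utility samples.

Now suppose $\tau$ lies in a straight interval $[\tau_-,\tau_+]$. By Lemma 7, we have $K\tau<\tau_-/\tau$, and $\delta\le\eta$ on $[\tau_-/\tau,1]$. Let $r$ be the least number such that $\delta\le\eta$ on $[r,1]$. Then $K\tau<r\le\tau_-/\tau$ and $P_1(r)=0$.

At this root, the largest of the terms $|c_jr^j|$ is at most $J$ times the second largest. The candidate formed from these two terms therefore lies in $[r,J^2r]$. If it is at most 1, it is eligible, and the returned value is at most $J^2r\le J^2\tau_-/\tau$. If it exceeds 1, then $\tau<J^2\tau_-$ already holds. ∎

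## F Proof of Theorem 4

Two sessions share one link of capacity 1, with $s_f^{\max}=1$. The point $s_f=\frac16$, $x^{(f)}=\frac13$ has all slacks at least $\frac16$. Let
$$U_2(s)=4s-s^2,\qquad U_1(s)=4s-s^2+\int_0^s\psi .$$
If $|\psi|,|\psi'|\le\frac12$ and $\psi'$ is 1-Lipschitz, then Assumption 1 holds with $\beta=1$ and $\kappa=6$. Both utilities are increasing, and $s_1^*$ is the unique solution of $\psi(s)=4s-2$.

Fix a smooth function $\chi$ supported in $[-1,1]$ that equals 1 on $[-\frac12,\frac12]$ and has integral zero. Let $B\ge1$ bound $|\chi|$, $|\chi'|$ and $|\chi''|$. We construct functions $\psi_t$ and intervals $I_t=(c_t-r_t,c_t+r_t)$ with two properties:

- $\psi_t=4c_t-2$ on $I_t$;
- when the controller is run with $\psi=\psi_t$, it does not sample $U_1$ in $I_t$ before slot $t$.

Start with $\psi_0=0$ and $c_0=r_0=\frac12$. Given stage $t$, let $a_t=r_t^2/B$. For $a\in\{-a_t,0,a_t\}$, consider
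$$\psi_{t+1}(s)=\psi_t(s)+a\chi\Big(\frac{s-c_t}{r_t}\Big),\qquad c_{t+1}=c_t+\frac a4,\qquad r_{t+1}=\frac{a_t}{16}.$$
This leaves $U_1,U_1',U_1''$ unchanged outside $I_t$. Hence neither $s_{1,[t]}$ nor the point at which $U_1$ is sampled in slot $t$ depends on $a$. The three possible intervals $I_{t+1}$ are disjoint and lie in the middle half of $I_t$. Choose $a$ so that $I_{t+1}$ contains neither of these two points. Both properties then hold at stage $t+1$.

The derivatives of the successive corrections have disjoint supports. Therefore $|\psi_t'|\le\frac12$ and $|\psi_t''|\le1$. Also $|\psi_t|\le\sum_jr_j^2\le\frac12$. The sequence converges in $C^1$ to an admissible function $\psi$ that is consistent with all the samples.

For this $\psi$, we have $s_1^*=\lim_tc_t$, which lies in the closed middle half of every $I_{t+1}$. Since $r_{t+1}=r_t^2/(16B)$,
$$|s_{1,[t]}-s_1^*|\ge\frac{r_{t+1}}2=8B\,(32B)^{-2^{t+1}} .$$
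This proves the theorem with $t_0=1+\log_2\log_2(32B)$. ∎

If no bound is imposed on the Lipschitz constant of $D_f$, take $a_t=r_t/(2B)$ instead and stop the construction at $\psi_{t+1}$. The resulting $U_1$ is smooth with $\frac32\le D_1\le\frac52$, and the error in slot $t$ is at least $r_{t+1}=\frac12(32B)^{-(t+1)}$. This proves the last claim of Section 4.4.
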